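# Equilibrium dividend payments for branches that share their claims: the cost of a small asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ insurance branches that divide compound Poisson claims in fixed proportions, start from surpluses in the same proportions, and stop at the first ruin. Each branch maximizes its own dividends, and we study open-loop Nash equilibria. If the premium is divided like the claims, the cooperative optimum is an equilibrium. We prove that if the premium rates per unit of claims are distinct but arbitrarily close, every equilibrium loses an amount bounded away from zero. This holds for every bounded continuous claim density and every initial surplus below the lowest optimal barrier of the merged company. For log-convex claim tails we bound the limiting value of the best equilibrium by the values of two explicit barrier strategies. The bounds agree for exponential claims and sufficiently many branches. For Pareto claims of index $\alpha\in(1,2)$ with zero safety loading, the fraction of the cooperative value retained in this limit tends to zero with the discount rate if and only if $n(\alpha-1)\ge1$.

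## 1. Introduction

The classical model for the surplus of an insurer is
$$x+ct-S_t,\qquad S_t=\sum_{j=1}^{N_t}U_j,$$
with a Poisson process $N$ of intensity $\lambda$ and i.i.d. claims $U_j$ independent of $N$. De Finetti [11] proposed to maximize the expected discounted dividends paid before ruin, and Gerber [15] showed that a band strategy is optimal; see also [5]. Avram, Palmowski and Pistorius [3] expressed the value of a barrier strategy through the scale function $W$ and located the best barrier at a minimum of $W'$. Loeffen and Renaud [16] proved that this barrier is optimal among all strategies when the claim tail is log-convex.

A basic model with dependent lines has two branches that pay fixed fractions $b_i$ of every claim and collect premiums at rates $c_i$. Its ruin probability was studied in [4], and a linear dividend barrier in [9]. Azcue, Muler and Palmowski [6] maximized the total dividends until the first ruin. They characterized the value function and showed that the problem is one-dimensional when $c_1/b_1=c_2/b_2$, but in general not otherwise. Simultaneous ruin is treated in [19], and collaborating companies in [1]. These control problems all have a single decision maker.

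In this paper we ask what happens when the branches have different shareholders, as an insurer and its reinsurer do. Can they reach the optimum of [6] without an agreement on dividends? We allow $n$ branches, with initial surpluses proportional to the $b_i$. If the ratios $c_i/b_i$ are equal, the answer is yes. We study the best Nash equilibrium when the ratios are distinct and their differences tend to zero, and obtain the following results.

* For every bounded continuous claim density, and every initial surplus below the smallest minimizer of $W'$, the loss does not tend to zero (Theorem 4.1).
* For log-convex tails, the limiting value lies between the values of two explicit barriers (Theorem 4.2). Equilibria always achieve the value of the barrier at the last inflection point of $W^n$, whereas the cooperative barrier, when positive, is the inflection point of $W$.
* For exponential claims and sufficiently many branches the limit is found exactly (Corollary 5.1).
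* For Pareto claims of index $\alpha\in(1,2)$ with negligible loading, we find the fraction of the value retained as the discount rate tends to zero. It vanishes exactly when $\alpha\ge1+1/n$ (Corollary 5.2). Two branches can therefore lose almost everything.

The mechanism is the following. A branch with a slightly higher premium can pay a little early and then catch up. Near the barrier this is profitable, so the surpluses per unit of claims cannot be equal there. Every branch then bears the cost of its last unit of capital, but only the poorest branch protects anyone with it.

Other dividend games appear in [13], where the players draw on a common reserve, and in [10], where a firm gains from the default of its rival. Open-loop games of singular control are studied through first-order conditions in [18] and through lattice methods in [12]. Our existence argument follows the best-reply iteration of Topkis [20]. The closest earlier idea comes from static minimum-effort games [7], where vanishing noise selects the maximizer of a potential [8, 2]. Our lower bound also maximizes an auxiliary functional, in the spirit of [17]. Here no noise is added, since the premium rates themselves break the ties. We know of no earlier analysis of the present game.

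The results concern exact equilibria in the strategies of [6], which depend on the claim history and do not react to the other branches' deviations. The two bounds of Theorem 4.2 need not coincide, and we do not determine the limit for all parameters.

Section 2 presents the model. Section 3 gives a sufficient condition and necessary conditions for equilibrium payoffs. Section 4 contains the main theorems, and Section 5 the examples.

## 2. Model

The claims have distribution $G$, with a density $g$ that is bounded and continuous on $[0,\infty)$. The discount rate is $q>0$, and we write
$$\bar G=1-G,\qquad k=q+\lambda\bar G .$$
The filtration is the usual augmentation of the one generated by $S$, and $E_\sigma=E[\,\cdot\mid\mathcal F_\sigma]$.

There are $n\ge2$ branches. Branch $i$ pays the fraction $b_i>0$ of each claim, where $\sum b_i=1$. It receives premiums at rate $c_i$ and starts from $b_ix$. Put $p_i=c_i/b_i$ and $c=\sum c_i$, and order the branches so that $p_1\ge\dots\ge p_n$. Then $p_n\le c\le p_1$. We call $\varepsilon=p_1-p_n$ the *mismatch* and assume $\varepsilon\le c/2$. Measured in units of $b_i$, the controlled surplus of branch $i$ is
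$$Y_i(t)=x+p_it-S_t-D_i(t).$$

A *plan* is a nondecreasing, left-continuous, adapted process $D_i$ with values in $[0,\infty]$ and $D_i(0)=0$. Let $\tau_i=\inf\{t:Y_i(t)<0\}$. The plan is a *strategy* if $Y_i(\tau_i)<0$ whenever $\tau_i<\infty$, so that only a claim can cause ruin, and if, by convention, $D_i=\infty$ after $\tau_i$. We identify a strategy with its surplus $Y_i$. Any plan becomes a strategy by *truncation*: use $\min\{D_i(t),x+p_it-S_{t-}\}$ up to the first claim time at which the planned surplus is negative.

For a *profile* $Y=(Y_1,\dots,Y_n)$ of strategies, let $X=\min_iY_i$ and $\tau=\min_i\tau_i$. For a stopping time $\sigma$ and a bounded process $h$, define
$$J_i(\sigma)=E_\sigma\int_{[\sigma,\tau)}e^{-q(t-\sigma)}dD_i(t),\qquad \langle h\rangle_\sigma=E_\sigma\int_{[\sigma,\tau)}e^{-q(t-\sigma)}h_t\,dt .$$
On $\{\sigma<\tau\}$ we have $J_i(\sigma)\le Y_i(\sigma)+p_i/q$. The payoff of branch $i$ is $J_i=J_i(0)$. A profile is an *equilibrium* if no branch can increase its payoff by changing its own strategy. Set
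$$V(x)=\sup_{\text{profiles}}\sum_ib_iJ_i,\qquad V^{\rm eq}(x)=\sup_{\text{equilibria}}\sum_ib_iJ_i .$$
For $n=2$, $V(x)$ is the value function of [6] at $(b_1x,b_2x)$. Let $V_M$ be De Finetti's value function for the merged company, which has premium rate $c$ and pays the whole claims. Our objects of study are
$$\underline V_n(x)=\liminf_{\varepsilon\to0}V^{\rm eq}(x),\qquad \overline V_n(x)=\limsup_{\varepsilon\to0}V^{\rm eq}(x),$$
where the limits are taken over $p_1>\dots>p_n$ with $c,\lambda,G,q,n$ fixed. Constants in $O(\varepsilon)$ are deterministic and do not depend on the $p_i$, the profile or the stopping times.

We recall some one-dimensional facts. Functions on $[0,\infty)$ are extended by zero to negative arguments, and
$$\mathcal Lf=cf'-(q+\lambda)f+\lambda\,g*f .$$
The scale function $W$ has Laplace transform $1/(\psi(s)-q)$ for large $s$, where $\psi(s)=cs-\lambda(1-Ee^{-sU_1})$. It is increasing and satisfies
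$$k*W=cW-1,\qquad \lambda\,g*W=(q+\lambda)W-cW' .\tag{2.1}$$
Hence $W\in C^2[0,\infty)$, $W(0)=1/c$ and $cW'\ge qW$. Moreover, for continuous $F$,
$$\mathcal LW=0,\qquad \mathcal L(W')=-\lambda g/c,\qquad \mathcal L(W*F)=F.\tag{2.2}$$
The barrier at $\beta$ has value $v_\beta=W/W'(\beta)$ on $[0,\beta]$, continued with slope one [3]. Let $\beta^*$ be the smallest global minimizer of $W'$. Some results use the condition

**(L)** $\bar G$ is log-convex.

Under (L), $W'$ is log-convex, $V_M=v_{\beta^*}$ and $\mathcal Lv_{\beta^*}\le0$; see [16]. In particular $W''<0$ on $[0,\beta^*)$, and $v_\beta(x)$ is strictly increasing in $\beta\in[0,\beta^*]$.

We use Dynkin's formula in the following form. Let $Z$ be a surplus with dividends $D$ and a premium rate within $\varepsilon$ of $c$. Suppose that on $[\sigma,\rho)$ it stays in an interval $[0,\beta]$ or $[0,\infty)$ on which $f$ is $C^1$ with bounded derivative. Then
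$$f(Z_\sigma)=E_\sigma\Big[e^{-q(\rho-\sigma)}f(Z_\rho)+\int_{[\sigma,\rho)}e^{-q(t-\sigma)}\big(f'(Z_t)\circ dD_t-\mathcal Lf(Z_t)\,dt\big)\Big]+O(\varepsilon).\tag{2.3}$$
The symbol $\circ$ means that a lump sum contributes $f(Z_t)-f(Z_{t+})$.

Following [6], the *$\mathcal M$-profile with barrier $\beta$* keeps all surpluses equal: branch $n$ uses the barrier $\beta$, and $D_i(t)=D_n(t)+(p_i-p_n)t$. By (2.3), this profile satisfies
$$J_i(\sigma)=v_\beta(X_\sigma)+O(\varepsilon)\quad\text{on }\{\sigma<\tau\}.\tag{2.4}$$

**Proposition 2.1.** *If $\varepsilon=0$, then $V^{\rm eq}=V=V_M$. As $\varepsilon\to0$, $V(x)\to V_M(x)=v_{\beta^*}(x)$ for $x\le\beta^*$, and for all $x$ under (L).*

**Proof.** If $\varepsilon=0$, let all branches use the same optimal one-dimensional strategy. Each receives $V_M(x)$, which it could not exceed even on its own.

In general, let $W_i$ be the scale function for the premium rate $p_i$. Dynkin's formula with localization gives, for every profile,
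$$J_i(\sigma)\le W_i(Y_i(\sigma))/\min W_i' .\tag{2.5}$$
By (2.1), $W_i\to W$ and $W_i'\to W'$ locally uniformly. Since $W_i'(y)\ge qp_i^{-2}e^{qy/p_i}$, also $\min W_i'\to W'(\beta^*)$. Together with (2.4), this proves the claim for $x\le\beta^*$. Under (L), replace (2.5) by (2.3) with $f=v_{\beta^*}$. $\Box$

## 3. Properties of the equilibria

### 3.1. Stable profiles

A *lower deviation* of branch $i$ is a strategy $Y_i'\le Y_i$. We write $\Delta=D_i'-D_i$ on $[0,\tau']$, and use primes for the quantities of the new profile. A profile is *stable* if no lower deviation increases the payoff of the deviating branch. Every equilibrium is stable.

**Lemma 3.1.** *For a lower deviation,*
$$J_i'-J_i=E\int_0^{\tau'}e^{-qt}k(X_t')\Delta_t\,dt-E\big[e^{-q\tau'}J_i(\tau')\big],\tag{3.1}$$
$$E\big[e^{-q\tau'};\tau'<\tau\big]=\lambda E\int_0^{\tau'}e^{-qt}\big(G(X_t)-G(X_t')\big)dt .\tag{3.2}$$
*On $\{\tau'<\tau\}$ we have $0\le Y_i(\tau')<\Delta_{\tau'}$.*

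**Proof.** The branch loses the dividends from $\tau'$ on and gains
$$\int_{[0,\tau')}e^{-qt}d\Delta_t=e^{-q\tau'}\Delta_{\tau'}+q\int_0^{\tau'}e^{-qt}\Delta_t\,dt .$$
The process $\Delta$ is predictable and $\tau'$ has intensity $\lambda\bar G(X'_{t-})$, which gives (3.1). A claim ruins the new profile but not the old one when its size lies in $(X'_{t-},X_{t-}]$. This gives the other assertions. $\Box$

**Lemma 3.2.**

*(a) A monotone sequence of profiles converges to a profile, once the limiting dividends are made left-continuous. The payoffs and $\langle1\rangle_0$ converge as well.*

*(b) Every branch has a best reply to any strategies of the others.*

*(c) For $\kappa\ge0$ and $\beta\ge x$, the functional $P=\sum_iJ_i-\kappa\langle1\rangle_0$ attains its maximum among the profiles with all $Y_i\le\beta$.*

**Proof.** (a) The pointwise limit of $D_i^m$ and its left-continuous version are predictable and differ at countably many times. Hence they agree a.s. at all claim times. Since $G$ is continuous, the limiting surplus is a.s. nonzero at these times. Thus, for every $t$, eventually $\tau_i^m\wedge t=\tau_i\wedge t$, and the limit is a strategy. Convergence of the payoffs follows by integration by parts and the bound $D_i^m(t)\le x+p_1t$ for $t\le\tau^m$.

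For (b) and (c) we use a standard argument. Consider a class closed under $\vee$, $\wedge$ and monotone limits. Let $H$ be bounded on it, continuous along monotone sequences, and such that
$$H(Y\vee Z)+H(Y\wedge Z)\ge H(Y)+H(Z).\tag{3.3}$$
If $H(Y^m)\ge\sup H-2^{-m}$, then $H(Y^m\vee\dots\vee Y^l)\ge\sup H-2^{1-m}$. Letting $l\to\infty$ and then $m\to\infty$ produces a maximizer.

(b) If $Y,Z$ are strategies of one branch, so are $Y\vee Z$ and $Y\wedge Z$. The two pairs pay the same total until the first of $Y,Z$ is ruined. From then on $Y\vee Z$ equals the survivor, if there is one. So the payoff satisfies (3.3) with equality.

(c) Replacing $Y_i$ by $\min_{j\ge i}Y_j$ is admissible, preserves $\tau$ and does not decrease any payoff. We may therefore restrict to profiles with $Y_1\le\dots\le Y_n$, and we set all their components to $-\infty$ after $\tau=\tau_1$. This class is closed under $\vee$ and $\wedge$, and the proof of (a) applies to it. The ruin times of $Y\vee Z$ and $Y\wedge Z$ are those of $Y$ and $Z$ in some order. The dividends compare as in (b), except that $Y\vee Z$ may pay an additional lump sum to reach the survivor. Hence $P$ satisfies (3.3). $\Box$

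**Proposition 3.3.** *For every stable profile there is an equilibrium in which each branch receives at least as much.*

**Proof.** Call a profile *normalized* if, from time $\tau$ on, each solvent branch pays out its whole surplus and premium, and so is ruined by the next claim. Normalizing changes neither payoffs nor stability.

Let $Y$ be stable and normalized, and let $Z$ be a best reply of branch $i$. By stability, $Y_i\wedge Z$ is no better than $Y_i$. By (3.3), $Y_i\vee Z$ is therefore a best reply too, and we may assume $Z\ge Y_i$. Whatever branch $i$ does, the game ends no later than the first claim after $\tau$. We may thus also assume that $Z$ pays everything from $\tau$ on.

Replace $Y_i$ by $Z$. The new profile is normalized, and no payoff has decreased. It is also stable. This is clear for branch $i$. A lower deviation of $j\ne i$ earns before $\tau$ what it earned against the old profile. From $\tau$ on it earns no more than $Y_j$, which has at least as much surplus and pays it at once.

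Repeat this step cyclically in $i$. The profiles increase, so by Lemma 3.2(a) the best-reply inequalities pass to the limit. $\Box$

In particular equilibria exist, because paying everything from the start is stable.

### 3.2. First-order conditions

Let $a>0$. We call a profile *$a$-stable* if there is $\delta_0>0$ such that every lower deviation with $\Delta\le\delta_0$ satisfies
$$E\int_0^{\tau'}e^{-qt}\Big[k(X_t')\Delta_t-\lambda a\big(G(X_t)-G(X_t')\big)\Big]dt\le0 .\tag{3.4}$$
By Lemma 3.1, a stable profile is $a$-stable if $J_i(\sigma)\le a$ on $\{Y_i(\sigma)\le\delta_0\}$ for all $i$ and $\sigma$. This always holds for $a=1+2c/q$. Define
$$f_i=\big(\lambda a\,g(X)1_{\{Y_i=X\}}-k(X)\big)1_{\{Y_i>0\}} .$$
A stopping time $\rho$ is a *payment time* of branch $i$ if, on $\{\rho<\tau\}$, $D_i(t)>D_i(\rho)$ for all $t>\rho$. The first time at which $D_i$ exceeds a given level is an example.

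**Lemma 3.4.** *Let $Y$ be $a$-stable.*

*(a) Suppose that plans $D^\delta$ satisfy $0\le D^\delta-D_i\le\delta$ on $[0,\tau]$, and that $(D^\delta-D_i)/\delta\to\phi$ there as $\delta\to0$. Then $\langle\phi f_i\rangle_0\ge0$. In particular, $\langle1_{(\sigma,\rho]}f_i\rangle_\sigma\ge0$ for every payment time $\rho\ge\sigma$ of branch $i$.*

*(b) Fix $T$ with $e^{qT}>1+\lambda a\|g\|_\infty/q$. Then $Y_1\le\dots\le Y_n\le Y_1+T\varepsilon$ on $[0,\tau]$.*

**Proof.** (a) After truncation, $\Delta/\delta\to\phi1_{\{Y_i>0\}}$ a.e. before $\tau$, and $X-X'=(\Delta-(Y_i-X))^+$. Also $\tau'\to\tau$, because a.s. $Y_i>0$ at the claim times before $\tau$. Divide (3.4) by $\delta$ and use dominated convergence.

For the second assertion, take $D^\delta=D_i+\delta$ on $(\sigma,\rho]$ and $D^\delta=\max\{D_i,D_i(\rho)+\delta\}$ after $\rho$. Make this change only on a given event in $\mathcal F_\sigma$.

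(b) Fix $s\ge0$ and $i<j$. On the event that $s<\tau$ and $d=Y_i(s)-Y_j(s)>0$, let $\rho$ be the first time $D_i$ exceeds $D_i(s)+d/2$. On $(s,\rho\wedge\tau)$ we have $Y_i>Y_j$, so $f_i\le-q$. By (a), $\rho=s$, which means that $D_i$ jumps at $s$. By Fubini's theorem, $Y_i\le Y_j$ at almost every time before $\tau$. Left-continuity of $Y_j-Y_i$ extends this to $[0,\tau]$.

Next take $d=Y_n(s)-Y_1(s)-T\varepsilon>0$, and define $\rho$ in the same way from $D_n$. On $(s,\rho\wedge\tau)$ we have $f_n\le-q$ up to time $s+T$, and $f_n\le\lambda a\|g\|_\infty$ afterwards. By the choice of $T$, the discounted integral of $f_n$ over this interval is negative unless $\rho=s$. Conclude as before. $\Box$

It follows that $X=Y_1$ and that, for $s\le t\le\tau$,
$$\big|(D_i(t)-D_i(s))-(D_1(t)-D_1(s))\big|\le\varepsilon(T+t-s),\qquad J_i(\sigma)=J_1(\sigma)+O(\varepsilon).\tag{3.5}$$

The next lemma is where the premium rates must be distinct. Put
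$$F_a(y)=\lambda a\,g(y)-k(y)-(n-1)k(y)1_{\{\lambda a g(y)<k(y)\}} .$$
Let $\Gamma_i=\{t<\tau:Y_i(t)=Y_{i+1}(t)\}$ for $i<n$, let $\Gamma_n=\emptyset$, and set $\tilde f_i=f_i1_{\Gamma_i^c}$.

**Lemma 3.5.** *Let $p_1>\dots>p_n$ and let $Y$ be $a$-stable. Then*
$$\sum_i\tilde f_i\le F_a(X)1_{\{X>0\}}\quad\text{a.e. before }\tau,\tag{3.6}$$
*and for every payment time $\rho\ge\sigma$ of branch $i$,*
$$\langle1_{(\sigma,\rho]}\tilde f_i\rangle_\sigma\ge0 .\tag{3.7}$$

**Proof.** Let $i<n$. Take an adapted process $\phi$ with values in $[0,1]$, with $\phi_0=0$ and with a deterministic Lipschitz constant. For small $\delta$,
$$D^\delta(t)=\max\{D_i(t),\ D_{i+1}(t)+(p_i-p_{i+1})t+\delta\phi_t\}$$
is nondecreasing, and $D^\delta-D_i=(\delta\phi-(Y_{i+1}-Y_i))^+$. Lemma 3.4 gives $\langle\phi1_{\Gamma_i}f_i\rangle_0\ge0$. Every progressive process with values in $[0,1]$ is an a.e. limit of such $\phi$, namely of its backward moving averages. Hence $f_i\ge0$ a.e. on $\Gamma_i$.

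It follows that the $n$ surpluses are a.e. distinct where $X>0$ and $\lambda ag(X)<k(X)$. If $X>0$ and the surpluses take exactly $j$ distinct values, then $\sum_i\tilde f_i=\lambda ag(X)-jk(X)$. If $X=0$, every $\tilde f_i$ is nonpositive. This proves (3.6).

For $i=n$, (3.7) is Lemma 3.4(a). Let $i<n$. Since $Y_i\le Y_{i+1}$, we have $D_i(t)-D_i(s)\ge(p_i-p_{i+1})(t-s)$ whenever $s\in\Gamma_i$ and $s<t\le\tau$. Thus, with $s_l=\sigma+l2^{-m}$, each
$$\rho_l=\rho\wedge\inf\big(\Gamma_i\cap[s_l,\infty)\big)$$
is a payment time. Apply Lemma 3.4(a) to $(s_l,\rho_l]$ on the event that $s_l<\rho$ and either $l=0$ or $\rho_{l-1}\le s_l$. This event is in $\mathcal F_{s_l}$, and the selected intervals are disjoint.

As $m\to\infty$, the indicator of their union tends a.e. to that of $(\sigma,\rho]\setminus\overline{\Gamma_i}$. The set $\overline{\Gamma_i}\setminus\Gamma_i$ is countable, because $Y_{i+1}-Y_i$ has countably many discontinuities. Summing over $l$ and passing to the limit gives (3.7). $\Box$

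### 3.3. Levels that an equilibrium avoids

**Proposition 3.6.** *Let $u\ge0$ be a $C^1$ function on $[0,\infty)$, constant for large arguments, with $\sup(\mathcal Lu+F_a)<0$. Suppose that $u=0$ on a closed interval $I$ with $\min I>0$. If $p_1>\dots>p_n$, every $a$-stable profile satisfies*
$$\langle1_I(X)\rangle_\sigma\le(1+X_\sigma)\,O(\varepsilon)\quad\text{on }\{\sigma<\tau\}.$$

**Proof.** We may assume $\mathcal Lu(0)<0$. Indeed, the function $\xi(y)=M((h-y)^+)^2/(2h)$ satisfies $\xi'\le0$, $\xi'(0)=-M$ and $\mathcal L\xi\le c\xi'+\lambda Mh/2$. Add it to $u$, choosing first $M$ large and then $h$ small.

Since $\mathcal Lu$ is uniformly continuous, there are now $\eta,\delta>0$ such that
$$\mathcal Lu(y)+F_a(z)1_{\{z>0\}}\le-\eta\qquad\text{for }0\le z\le y\le z+2\delta.\tag{3.8}$$

Suppose first that $X_{\sigma+}\in I$. For $0<d<2\delta$, let $\rho_i^d$ be the first time $D_i$ exceeds $D_i(\sigma+)+d$. For $t>\sigma$, the average of $1_{\{t\le\rho_i^d\}}$ over $d$ is
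$$\phi_i(t)=\Big(1-\frac{D_i(t)-D_i(\sigma+)}{2\delta}\Big)^+ .$$
So (3.7) gives $\langle\phi_i\tilde f_i\rangle_\sigma\ge0$. By (3.5), replacing $\phi_i$ by $\phi_1$ costs $O(\varepsilon)$. Summing over $i$ and using (3.6), we obtain
$$\langle\phi_1F_a(X)1_{\{X>0\}}\rangle_\sigma\ge-O(\varepsilon).$$

Let $Z=X+D_1-D_1(\sigma+)$ be the surplus without dividends started from $X_{\sigma+}$. We have $u\ge0$ and $u(X_{\sigma+})=0$. Applying (2.3) up to $\rho_1^d\wedge\tau$ and averaging over $d$ gives $\langle\phi_1\mathcal Lu(Z)\rangle_\sigma\ge-O(\varepsilon)$. Add the two inequalities and use (3.8). This yields $\langle\phi_1\rangle_\sigma=O(\varepsilon)$, and therefore
$$\langle1_{(\sigma,\rho_1^\delta]}\rangle_\sigma=O(\varepsilon).\tag{3.9}$$

For general $\sigma$, put $\rho_0=\sigma$. Let $\sigma_m$ be the first $t\ge\rho_{m-1}$ with $X_{t+}\in I$, and let $\rho_m$ be the first time $D_1$ exceeds $D_1(\sigma_m+)+\delta$. Dividends cannot exceed capital plus premiums, so $(m-1)\delta\le X_\sigma+p_1(\sigma_m-\sigma)$ on $\{\sigma_m<\tau\}$. Hence
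$$\sum_me^{-q(\sigma_m-\sigma)}1_{\{\sigma_m<\tau\}}\le C(1+X_\sigma).$$
The intervals $[\sigma_m,\rho_m]$ cover almost all the time spent in $I$ after $\sigma$. Apply (3.9) to each of them. $\Box$

## 4. The equilibrium value for a small mismatch

### 4.1. The cooperative value is not approached

**Theorem 4.1.** *Let $g$ be bounded and continuous, and let $n\ge2$. Then $\overline V_n(x)<V_M(x)$ for every $0\le x<\beta^*$.*

**Proof.** Let $A=\lambda v_{\beta^*}(0)g$ and $u_0=W'/W'(\beta^*)-1\ge0$. By (2.2), $\mathcal Lu_0+A-k=0$. Moreover $u_0(\beta^*)=u_0'(\beta^*)=0$, and $u_0>0$ on $[0,\beta^*)$. We also have $G(\beta^*)>0$, since otherwise $W'$ would increase on $[0,\beta^*]$. Therefore
$$k(\beta^*)-A(\beta^*)=\lambda(g*u_0)(\beta^*)>0 .\tag{4.1}$$

We modify $u_0$ so that Proposition 3.6 applies. Take $M>\|A\|_\infty/q$ and a concave $C^1$ function $\Theta$ that is the identity on $[0,M]$ and constant on $[2M,\infty)$. For small $h>0$ put $w=u_0+h^2$. Concavity gives
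$$\mathcal L(\Theta(w))\le\Theta'(w)\mathcal Lw-qM(1-\Theta'(w)).$$
Since $\mathcal L1=-k$, it follows that $\mathcal L(\Theta(w))+A-k\le-qh^2$.

Let $B=[\beta^*-2h,\beta^*+2h]$ and $I=[\beta^*-h,\beta^*+h]$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $I$ and to $1$ outside $B$, with $|\chi'|\le2/h$. Set $u=\chi\Theta(w)$. Outside $B$ we have $\mathcal Lu\le\mathcal L(\Theta(w))$. On $B$ we have $w=o(h)$ and $w'=o(1)$, so $u-\Theta(w)\to0$ in $C^1$ as $h\to0$.

Fix $h$ so small that $x\le\beta^*-h$, and that $A<k$ and $\mathcal Lu+A-k\le q/2$ on $B$. For $a$ slightly larger than $v_{\beta^*}(0)$, we have $F_a=\lambda ag-nk$ on $B$ and $F_a\le\lambda ag-k$ elsewhere. Hence $\sup(\mathcal Lu+F_a)<0$. By (2.5), all equilibria are $a$-stable for small $\varepsilon$, so $\langle1_I(X)\rangle_0=O(\varepsilon)$.

Let $\rho$ be the first time $X$ exceeds $\beta=\beta^*-h/2$. Before that time, $X$ must spend at least $h/(2p_1)$ units of time in $I$. Thus $E[e^{-q\rho};\rho<\tau]=O(\varepsilon)$. Applying (2.3) to $W$ up to $\rho\wedge\tau$, and using (3.5), we get
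$$J_i\le\frac{W(x)}{\min_{[0,\beta]}W'}+O(\varepsilon).$$
The minimum is strictly larger than $W'(\beta^*)$. $\Box$

### 4.2. Two barriers for log-convex tails

Assume (L) from now on, and define
$$\Psi=-\frac{WW''}{(W')^2},\qquad\text{so that}\qquad (W^n)''=nW^{n-2}(W')^2\,(n-1-\Psi).$$
For $0<\beta\le\beta^*$, consider the measure on $[0,\beta]$ given by
$$\nu_\beta(dy)=\frac{W(\beta)}{cW'(\beta)}\,\delta_\beta(dy)+\Big(\frac{W(\beta)}{W'(\beta)}W'(\beta-y)-W(\beta-y)\Big)dy .$$
It is positive because $W$ is concave on $[0,\beta^*]$. For continuous $F$,
$$\int F\,d\nu_\beta=\frac{W(\beta)^2}{W'(\beta)}\Big(\frac{W*F}{W}\Big)'(\beta).\tag{4.2}$$
With (2.1) this gives
$$\int k\,d\nu_\beta=1,\qquad \int\lambda v_\beta(0)g\,d\nu_\beta=1+\Psi(\beta).\tag{4.3}$$
These two numbers can be read as the marginal cost and the marginal benefit of capital at the barrier. The part of the cost incurred at levels where ties are excluded is
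$$\omega(\beta)=\int k\,1_{\{\lambda v_\beta(0)g<k\}}\,d\nu_\beta\in[0,1].$$
With suprema over $\beta\in(0,\beta^*]$ and $\sup\emptyset=0$, set
$$\beta_n=\sup\{\beta:\Psi(\beta)>n-1\},\qquad \beta_\infty=\sup\{\beta:\lambda v_\beta(0)g(\beta)>k(\beta)\},$$
$$\bar\beta_n=\sup\{\beta:\Psi(\beta)\ge(n-1)\omega(\beta)\}.$$
When $\beta_n$ is positive, it is the last inflection point of $W^n$.

**Theorem 4.2.** *Let $g$ be bounded and continuous, assume (L), and let $n\ge2$. For all $x\ge0$,*
$$\max\{v_{\beta_n}(x),v_{\beta_\infty}(x)\}\le\underline V_n(x)\le\overline V_n(x)\le v_{\bar\beta_n}(x).$$
*If $\beta^*>0$, then $\bar\beta_n<\beta^*$, so $\overline V_n(x)<V_M(x)$ for all $x\ge0$.*

The last assertion follows from (4.1). As $\beta\uparrow\beta^*$, the atom of $\nu_\beta$ keeps $\omega(\beta)$ away from zero, while $\Psi(\beta)\to0$. The three bounds are proved in the next subsections. We will use that, for each $z\ge0$,
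$$\frac{g(y-z)}{k(y)}=\frac{g(y-z)}{\bar G(y-z)}\cdot\frac{\bar G(y-z)}{\bar G(y)}\cdot\frac{\bar G(y)}{k(y)}\quad\text{is nonincreasing in }y\ge z,\tag{4.4}$$
since each factor is.

### 4.3. The upper bound

**Proposition 4.3.** *Under (L), $\overline V_n\le v_{\bar\beta_n}$.*

**Proof.** Call $\beta\in[0,\beta^*]$ a *ceiling* if, for every $\eta>0$ and all distinct rates with sufficiently small mismatch, every equilibrium satisfies
$$J_1(\sigma)\le v_\beta(X_\sigma)+\eta(1+X_\sigma)\quad\text{on }\{\sigma<\tau\}$$
for all stopping times $\sigma$. By (2.3), $\beta^*$ is a ceiling. The set of ceilings is closed, so it has a least element $\beta$. By (3.5), it suffices to show that $\beta\le\bar\beta_n$.

Suppose that $\beta>\bar\beta_n$. By (4.3),
$$\int F_{v_\beta(0)}\,d\nu_\beta=\Psi(\beta)-(n-1)\omega(\beta)<0 .$$
Since $F_a$ decreases to $F_{v_\beta(0)}$ as $a\downarrow v_\beta(0)$, there is $a>v_\beta(0)$ with $\int F_a\,d\nu_\beta<0$. Because $\beta$ is a ceiling, all equilibria are $a$-stable for small $\varepsilon$.

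The function $F_a$ is bounded and upper semicontinuous, and $\nu_\beta$ has no atom at zero. Hence there is a continuous $F>F_a$ on $[0,\beta]$ with $F(0)>0$ and $\int F\,d\nu_\beta<0$. Let $Q=(W*F)/W$. Then $Q'(0)=F(0)>0$, and $Q'(\beta)<0$ by (4.2). So $Q$ attains its maximum over $[0,\beta]$ at an interior point $\beta'$. Define
$$u=(Q(\beta')-Q)W\ \text{ on }[0,\beta'],\qquad u=0\ \text{ on }[\beta',\infty).$$
This function is nonnegative and $C^1$. On $[0,\beta']$, the function $\mathcal Lu+F_a=F_a-F$ has a negative maximum. For $y\ge\beta'$,
$$\frac{\mathcal Lu(y)+F_a(y)}{k(y)}=\lambda\int_0^{\beta'}u(z)\frac{g(y-z)}{k(y)}\,dz+\frac{F_a(y)}{k(y)} .$$
This is negative at $\beta'$ and nonincreasing by (4.4). Since $k\ge q$, Proposition 3.6 applies with $I=[\beta',\infty)$.

Finally, $v_{\beta'}'\ge1$ and $\mathcal Lv_{\beta'}\le c1_I$. By (2.3),
$$J_1(\sigma)\le v_{\beta'}(X_\sigma)+(1+X_\sigma)O(\varepsilon).$$
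Thus $\beta'<\beta$ is a ceiling, a contradiction. $\Box$

### 4.4. The lower bounds

By Proposition 3.3 and the continuity of $v_\beta$ in $\beta$, the next two propositions complete the proof of Theorem 4.2. In both proofs we may assume $x\le\beta$. Otherwise every branch first pays $x-\beta$, and so does every lower deviation.

**Proposition 4.4.** *Assume (L). Let $0<\beta\le\beta^*$ and $\lambda v_\beta(0)g(\beta)>k(\beta)$. For small $\varepsilon$, the $\mathcal M$-profile with barrier $\beta$ is stable.*

**Proof.** By (4.4), there is $a<v_\beta(0)$ with $\lambda ag\ge k$ on $[0,\beta]$. By (2.4) and $v_\beta'\ge1$, for small $\varepsilon$ we have $J_i(\sigma)\ge a+X_\sigma$ on $\{\sigma<\tau\}$. Insert this in (3.1) and compensate the claim at $\tau'$. The gain from a lower deviation is then at most the expected discounted integral, up to $\tau'$, of
$$k(X-\Delta)\Delta-\lambda\int_0^\Delta(a+y)g(X-y)\,dy=\int_0^\Delta(k-\lambda ag)(X-y)\,dy\le0 .\qquad\Box$$

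**Proposition 4.5.** *Assume (L). Let $0<\beta\le\beta^*$ and $\Psi(\beta)>n-1$. For small $\varepsilon$ there is a stable profile with $J_i=v_\beta(x)+O(\varepsilon)$ for all $i$.*

**Proof.** Write $v=v_\beta$. Choose $\gamma\in(0,1)$ with $\gamma\Psi(\beta)>n-\gamma$, and set
$$\kappa=\frac{n-\gamma}{W(\beta)},\qquad \pi(y)=\gamma v(y)+\kappa\int_0^yW(z)\,dz,\quad0\le y\le\beta .$$
Then $\mathcal L\pi=\kappa$ and $\pi'(\beta)=n$. The function
$$\frac{\pi''}{W'}=\frac{\gamma}{W'(\beta)}\frac{W''}{W'}+\kappa$$
is negative at $\beta$, and it is nondecreasing because $W'$ is log-convex. Hence $\pi''<0$ on $[0,\beta]$, and for some constant $C$,
$$0\le v'-1\le C(\pi'-n)\quad\text{on }[0,\beta].\tag{4.5}$$
Let $Y$ maximize $P$ as in Lemma 3.2(c), and put $\Pi(\sigma)=\sum_jJ_j(\sigma)-\kappa\langle1\rangle_\sigma$. We show that $Y$ is the required profile.

*Step 1: continuation values.* As in (3.1), maximality gives, for every lower deviation,
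$$E\int_0^{\tau'}e^{-qt}k(X_t')\Delta_t\,dt\le E\big[e^{-q\tau'}\Pi(\tau')\big].\tag{4.6}$$
Since $\Pi\le n(\beta+2c/q)$, the profile is $a$-stable with this constant as $a$. So Lemma 3.4(b) and (3.5) apply. By (2.3), on $\{\sigma<\tau\}$,
$$\Pi(\sigma)=\pi(X_\sigma)-E_\sigma\int_{[\sigma,\tau)}e^{-q(t-\sigma)}(\pi'-n)(X_t)\circ dD_1(t)+O(\varepsilon).$$
Switching at time $\sigma$ to the $\mathcal M$-profile with barrier $\beta$, started from $X_\sigma$, would yield at least $\pi(X_\sigma)-O(\varepsilon)$. This switch can be made on any event in $\mathcal F_\sigma$. By maximality, the nonnegative expected integral above is therefore $O(\varepsilon)$. Now (4.5), and (2.3) applied to $v$, give
$$\Pi(\sigma)=\pi(Y_i(\sigma))+O(\varepsilon),\qquad J_i(\sigma)=v(Y_i(\sigma))+O(\varepsilon)\quad\text{on }\{\sigma<\tau\}.\tag{4.7}$$

*Step 2: small deviations.* Since $\pi(0)=\gamma v(0)<v(0)$, we can fix $\eta\in(0,\beta)$ with $\pi\le v-2\eta$ on $[0,\eta]$. For small $\varepsilon$, Lemma 3.1, (4.6) and (4.7) show that every lower deviation with $\Delta\le\eta$ satisfies
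$$J_i'-J_i\le-\eta\,E\big[e^{-q\tau'};\tau'<\tau\big].\tag{4.8}$$

*Step 3: arbitrary deviations.* Given a lower deviation $Y_i'$, let $\sigma=\inf\{t\le\tau':\Delta_t>\eta\}$ and $H=\{\sigma<\tau'\}$. On $H$ put $y=Y_i(\sigma)-\eta$, so that
$$0\le Y_i'(\sigma+)\le y\le Y_i'(\sigma).$$
Define a second deviation by $D_i''=\max\{D_i,D_i(\sigma)+\eta\}$ after $\sigma$ on $H$, and by $D_i''=D_i'$ otherwise. It satisfies $\Delta''\le\eta$, so (4.8) applies to it. On $H$, let $K'$ and $K''$ be the conditional payoffs of the two deviations from $\sigma$ on, not counting their common payment down to $y$.

Both surpluses stay in $[0,\beta]$ until ruin, so (2.3) gives $K',K''\le v(y)+O(\varepsilon)$. We claim that
$$K''=v(y)+O(\varepsilon).\tag{4.9}$$
Let $\rho$ be the first time $D_i$ exceeds $D_i(\sigma)+\eta$, and let $Z$ be the surplus without dividends started from $y$ at time $\sigma$. Then $Y_i''=Z\le Y_i$ on $(\sigma,\rho]$, and $Y_i''=Y_i$ afterwards, as long as there is no ruin. By (4.7) and $v'\ge1$,
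$$\begin{aligned}K''&=E_\sigma\big[e^{-q(\rho-\sigma)}\big(J_i(\rho)-Y_i(\rho)+Z_\rho\big);\rho<\tau''\big]\\&\ge E_\sigma\big[e^{-q(\rho-\sigma)}v(Z_\rho);\rho<\tau''\big]-O(\varepsilon).\end{aligned}$$
On $\{\tau''\le\rho\}$, the value $v(Z_{\tau''})$ is nonzero only if $Y_i(\tau'')\ge0>X_{\tau''}$. By Lemma 3.4(b), this requires a claim in a predictable interval of length $O(\varepsilon)$, which has discounted probability $O(\varepsilon)$. Formula (2.3) for $v(Z)$ up to $\rho\wedge\tau''$ now proves (4.9).

Since $D_i''\ge D_i$ up to $\tau''$, we also have
$$\begin{aligned}E_\sigma\big[e^{-q(\tau''-\sigma)}J_i(\tau'')\big]&\ge J_i(\sigma)-\eta-K''\\&=v(y+\eta)-v(y)-\eta+O(\varepsilon).\end{aligned}$$
By strict concavity, $v(y+\eta)-v(y)-\eta\ge v(\beta)-v(\beta-\eta)-\eta>0$. As $J_i(\tau'')$ is bounded, there is $m_0>0$, independent of the deviation and of small $\varepsilon$, such that
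$$E_\sigma\big[e^{-q(\tau''-\sigma)};\tau''<\tau\big]\ge m_0\quad\text{on }H.$$
Combining this with (4.8) and $K'-K''\le O(\varepsilon)$, we obtain
$$J_i'-J_i=(J_i'-J_i'')+(J_i''-J_i)\le\big(O(\varepsilon)-\eta m_0\big)E[e^{-q\sigma};H].$$
This is nonpositive for small $\varepsilon$. So $Y$ is stable, and (4.7) gives its payoffs. $\Box$

## 5. Examples

In the statements about small $q$, the limit $\varepsilon\to0$ is taken first.

### 5.1. Exponential claims

Let $\bar G(y)=e^{-\mu y}$, and let $r>0>-R$ be the roots of $cs^2+(c\mu-\lambda-q)s-q\mu=0$. Then $R<\mu$ and
$$W(y)=\frac{(\mu+r)e^{ry}-(\mu-R)e^{-Ry}}{c(r+R)} .$$
Assume $\lambda\mu c>(q+\lambda)^2$, which is equivalent to $\beta^*>0$. Write $m=c-\lambda/\mu$ and $R_0=\mu-\lambda/c$, and let $\theta=c\mu/\lambda-1$ be the safety loading.

**Corollary 5.1.**

*(a) The level $\beta_\infty$ is the unique positive root of*
$$cW'(\beta)\,(\lambda+qe^{\mu\beta})=\lambda\mu.\tag{5.1}$$
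*If $n-1>\max_{[\beta_\infty,\beta^*]}\big(-cW''/(kW')\big)$, and in particular if $n\ge1+c\mu/q$, then $\underline V_n=\overline V_n=v_{\beta_\infty}$.*

*(b) If $0<\theta<1$, then as $q\to0$,*
$$v_{\beta_\infty}(0)\sim\frac c\lambda\Big(\frac{c\mu}q\Big)^{\theta},\qquad\text{whereas}\qquad V_M(0)\sim\frac{m^2}{cq}.$$

*(c) For fixed $n\ge2$ and $x\ge0$, as $q\to0$, both $V_M(x)-\underline V_n(x)$ and $V_M(x)-\overline V_n(x)$ converge to*
$$\Big(1-\frac{\lambda}{c\mu}e^{-R_0x}\Big)\frac{n-1-\log n}{R_0}.$$

**Proof.** (a) The inequality defining $\beta_\infty$ says that the left side of (5.1) is less than $\lambda\mu$. That side is convex in $\beta$. It is below $\lambda\mu$ at zero and, by (4.1), above it at $\beta^*$. This proves the first assertion.

For $\beta_\infty<\beta\le\beta^*$, the atom of $\nu_\beta$ gives $\omega(\beta)\ge k(\beta)W(\beta)/(cW'(\beta))$. So $\Psi<(n-1)\omega$ there under the stated condition, and $\bar\beta_n\le\beta_\infty$. The simpler condition suffices because $-W''/W'<\mu$ and $k>q$.

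(b) As $q\to0$ we have $r\sim q/m$, $R=R_0+O(q)$ and $\beta^*\sim2R_0^{-1}\log(1/q)$. Uniformly on $[0,\beta^*]$,
$$W'(y)\sim q/m^2+\lambda c^{-2}e^{-R_0y}.$$
Note that $R_0/(\mu-R_0)=\theta$. If $e^{(\mu-R_0)\beta}=z/q$ with $z$ fixed, the left side of (5.1) tends to $\lambda z/c$. Hence $qe^{(\mu-R_0)\beta_\infty}\to c\mu$. Both formulas now follow from $v_\beta(0)=1/(cW'(\beta))$.

(c) Since $W''(\beta^*)=0$,
$$W(\beta^*-s)=K\big(e^{-rs}-(r/R)^2e^{Rs}\big),\qquad K\to1/m.\tag{5.2}$$
Let $\beta=\beta^*-s$. The following limits are uniform for bounded $s\ge0$. By (5.2), $\Psi(\beta)\to e^{R_0s}-1$, $qW(\beta)/W'(\beta)\to m$, and $a=v_\beta(0)\sim m^2/(cq)$.

The set $\{\lambda ag\ge k\}$ lies in $[0,\ell]$, where $\ell=\mu^{-1}\log(\lambda\mu a/q)\sim2\mu^{-1}\log(1/q)$. Thus $\beta-\ell\to\infty$, and both $W(\beta)$ and $W(\beta-\ell)$ tend to $1/m$. By (4.3),
$$\begin{aligned}1-\omega(\beta)&\le\int\lambda\bar G\,d\nu_\beta+q\,\nu_\beta[0,\ell]\\&\le\frac{1+\Psi(\beta)}{\mu a}+\frac{qW(\beta)}{W'(\beta)}\big(W(\beta)-W(\beta-\ell)\big)\to0 .\end{aligned}$$
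Hence $\beta^*-\beta_n$ and $\beta^*-\bar\beta_n$ both tend to $R_0^{-1}\log n$. Finally, (5.2) gives
$$\frac1{W'(\beta^*)}-\frac1{W'(\beta^*-s)}\to m\Big(\frac{e^{R_0s}-1}{R_0}-s\Big),$$
and $mW(x)\to1-\frac\lambda{c\mu}e^{-R_0x}$. $\Box$

As a numerical illustration, take the merged company of Example 1 in [6], with $c=3$, $\lambda=1$, $\mu=0.6$ and $q=0.05$. The formulas give $\beta^*\approx10.90$ and $\beta_\infty\approx7.21$, and the maximum in (a) is below $3$. For $n\ge4$ and $x\le\beta_\infty$, the best equilibrium therefore retains in the limit about $91.2\%$ of the cooperative value.

### 5.2. Pareto claims

Let $\bar G(y)=(1+y)^{-\alpha}$ with $1<\alpha<2$, which satisfies (L). Define
$$w(z)=\sum_{j\ge1}\frac{z^{j\alpha-1}}{\Gamma(j\alpha)},\qquad \Psi_w=-\frac{ww''}{(w')^2}.$$
Both $w$ and $w'$ are positive combinations of powers. So $zw'/w$ and $zw''/w'$ increase strictly to infinity, starting from $\alpha-1$ and $\alpha-2$ respectively. Thus $w'$ has a unique minimizer $z_1$, and $\Psi_w$ decreases strictly on $(0,z_1]$ from $(2-\alpha)/(\alpha-1)$ to zero. The equation $\Psi_w=n-1$ therefore has a positive root $z_n$ exactly when $n(\alpha-1)<1$. Otherwise put $z_n=0$.

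**Corollary 5.2.** *Fix $n\ge2$, $x\ge0$ and $\lambda$. Let $q\to0$, with $c=\lambda EU_1$ or, more generally, $0\le c-\lambda EU_1=o(q^{1-1/\alpha})$. Then $\underline V_n(x)/V_M(x)$ and $\overline V_n(x)/V_M(x)$ both converge to*
$$\begin{cases}w'(z_1)/w'(z_n)\in(0,1)&\text{if }n(\alpha-1)<1,\\[2pt]0&\text{if }n(\alpha-1)\ge1.\end{cases}$$

**Proof.** As $s\to0$, $\psi(s)=(c-\lambda EU_1)s+\Lambda s^\alpha(1+o(1))$ with a constant $\Lambda>0$. Put $h=(\Lambda/q)^{1/\alpha}$. For $s>1$, the Laplace transform of $\Lambda h^{1-\alpha}W(h\,\cdot)$ tends to $1/(s^\alpha-1)$, which is the transform of $w$. By the continuity theorem [14, XIII.1] and the monotonicity of $W$,
$$\Lambda h^{1-\alpha}W(hz)\to w(z).$$
The first derivatives are positive and convex. Hence the first and second derivatives converge too, locally uniformly on $(0,\infty)$. In particular $\beta^*/h\to z_1$ and $\Psi(hz)\to\Psi_w(z)$.

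Let $\beta\le\beta^*$, with $\beta/h$ bounded away from zero. Then $a=v_\beta(0)=O(h^{2-\alpha})$. Since $g/\bar G=\alpha/(1+y)$, the set $\{\lambda ag\ge k\}$ lies in $[0,\ell]$ with $\ell=\alpha a=o(h)$. The density of $\nu_\beta$ vanishes at zero, and its derivative is $O(h^{\alpha-2})$ on $[0,\beta/2]$. Therefore
$$\begin{aligned}1-\omega(\beta)&\le Ch^{\alpha-2}\int_0^\ell y\,(q+\lambda y^{-\alpha})\,dy\\&=O\big((\ell/h)^2+(\ell/h)^{2-\alpha}\big)\to0 .\end{aligned}$$
It follows that $\beta_n/h$ and $\bar\beta_n/h$ both tend to $z_n$.

For $z>0$, the ratio $v_{hz}(x)/v_{\beta^*}(x)$ tends to $w'(z_1)/w'(z)$, locally uniformly in $z$. Theorem 4.2 gives the result when $z_n>0$. When $z_n=0$, the upper limit is at most $w'(z_1)/w'(z)$ for every $z\in(0,z_1)$, and $w'(0+)=\infty$. $\Box$

Take $n=2$ and $3/2\le\alpha<2$. For every $\eta>0$, the corollary gives a company with positive safety loading that has the following property. Dividing premiums and claims in the same proportions loses nothing, but under every sufficiently small nonzero mismatch, all equilibria pay less than $\eta V(x)$.
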